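# How far the recursive $I+S_{max}$ preconditioner extends to positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioner of Arenas, Castillo and Yong repeats the $I+S_{max}$ step before the Gauss-Seidel method is applied. We determine, up to absolute constant factors, how well conditioned an $n\times n$ symmetric positive definite matrix must be to guarantee convergence after any number of steps. If $\kappa(A)\le 1+c\sqrt{(\ln n)/n}$, the recursion terminates and the spectral radius never exceeds $1/3$. For large $n$ we construct matrices with $\kappa(A)\le 1+C\sqrt{(\ln n)/n}$ whose spectral radius is $o(1)$ before preconditioning and larger than $1$ after $O(n/\ln n)$ steps. When $n$ is large and at most $k\le n/\ln n$ steps are allowed, the threshold for $\kappa(A)-1$ has order $(k+\sqrt k\ln n)^{-1/2}$. This last result also holds for the block version with $n$ blocks of any common size.

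**Keywords:** Gauss-Seidel method, recursive preconditioning, positive definite matrices, triangular truncation.
**MSC2020:** 65F08, 65F10, 15A60.

## Hasta dónde se extiende el precondicionador recursivo $I+S_{max}$ a matrices definidas positivas

**Resumen.** Se determina, salvo constantes absolutas y para $n$ grande, qué número de condición garantiza la convergencia de Gauss-Seidel tras repetir el paso $I+S_{max}$ sobre una matriz simétrica definida positiva de orden $n$. El umbral para $\kappa(A)-1$ es de orden $\sqrt{(\ln n)/n}$ si no se limita el número de pasos, y de orden $(k+\sqrt k\ln n)^{-1/2}$ si se permiten a lo sumo $k\le n/\ln n$ pasos.

**Palabras claves:** Método de Gauss-Seidel, precondicionamiento recursivo, matrices definidas positivas.

## 1. Introduction

Elimination preconditioners try to speed up the Gauss-Seidel method by cancelling a few entries above the diagonal. Gunawardena, Jain and Snyder [3] analyzed the cancellation of the first superdiagonal. Kotakemori, Harada, Morimoto and Niki [4] studied $I+S_{max}$, which cancels the largest upper entry of each row. The theory of these methods has been developed mainly for Z-matrices, M-matrices and H-matrices; see [6, 10].

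Arenas, Castillo and Yong [1] proposed to repeat the $I+S_{max}$ step $k$ times. For diagonally dominant Z-matrices they show that the recursion reaches a triangular matrix, and they study the reduction of the spectral radius. They remark that convergence persists for H-matrices. They also report good behavior on matrices outside their theory, and introduce a block version without a convergence proof.

The other classical family on which Gauss-Seidel converges is that of symmetric positive definite (SPD) matrices [11]. For this family Oswald [7] showed that the convergence rate can deteriorate with $\ln n$, through the norm of the triangular truncation; see also [8]. The recursion of [1] destroys symmetry, so these results do not apply to its output. Cajigas, Arenas and Castillo [2] treat symmetric systems with a different transformation, which preserves symmetry.

In this work we ask how far the convergence guarantee of [1] extends to SPD matrices. Let $\kappa(A)$ be the spectral condition number. Diagonal dominance is automatic when $\kappa(A)-1<n^{-1/2}$. We show that, for an unlimited number of steps, this range can be enlarged by a factor of order $\sqrt{\ln n}$ and by no more. We also find the threshold for each finite number of steps, as shown in Table 1.

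| Steps allowed | Order of the threshold for $\kappa(A)-1$ |
|---|---|
| $1\le k\le \ln^2 n$ | $k^{-1/4}(\ln n)^{-1/2}$ |
| $\ln^2 n\le k\le n/\ln n$ | $k^{-1/2}$ |
| $n/\ln n\le k\le\infty$ | $\sqrt{(\ln n)/n}$ |

Table 1. Conditioning that guarantees convergence for all SPD matrices of large order $n$.

Section 2 collects notation and three elementary facts. Section 3 proves the convergence results, and Section 4 constructs the matching examples. All statements refer to exact arithmetic, and the constants are not optimized.

## 2. Preliminary results

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf 1$ for the vector of ones. Inequalities and absolute values of matrices are entrywise. The lower triangular part of $X$, diagonal included, is $\operatorname{tril}X$, and $\operatorname{up}X=X-\operatorname{tril}X$.

The matrices $A_t=IpS_{max}(A,t)=(a^t_{i,j})$ of [1] are defined by
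$$A_0=A,\qquad A_{t+1}=(I+S_t)A_t .$$
At step $t$, row $i$ *selects* the first $j>i$ that maximizes $|a^t_{i,j}|$. The only nonzero entry in row $i$ of $S_t$ is the *multiplier* $-a^t_{i,j}/a^t_{j,j}$, in column $j$. A row whose upper part is zero is left unchanged. Thus $A_t=(I+E_t)A$ with $E_t$ strictly upper triangular. We put
$$M_t=\operatorname{tril}A_t,\qquad N_t=-\operatorname{up}A_t,\qquad \rho_t=\rho(M_t^{-1}N_t).$$

In the block version, $A$ has $n\times n$ blocks and the multiplier is $-A^t_{i,j}(A^t_{j,j})^{-1}$. Blocks are compared by their largest entry in modulus, and triangular parts are taken blockwise.

We say that $A$ *tolerates $k$ steps*, where $k=\infty$ is allowed, if $M_t$ is nonsingular and $\rho_t<1$ for every integer $0\le t\le k$. Define
$$\varepsilon(n,k)=\sup\{\epsilon\in[0,1]:\ \text{every SPD } A\in\mathbb R^{n\times n}\text{ with }\kappa(A)\le1+\epsilon\text{ tolerates $k$ steps}\}.$$

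An SPD matrix with $\kappa(A)\le1+\epsilon$ satisfies $\|A-I\|\le\epsilon$ after multiplication by a scalar. Conversely, a symmetric matrix with $\|A-I\|\le\epsilon\le1/2$ is SPD and has $\kappa(A)\le1+4\epsilon$. So we may work with $\|A-I\|$.

The first lemma is classical [5, 7].

**Lemma 2.1.** *Let $\Lambda_n=1+\lceil\log_2n\rceil$. If $X$ has $n\times n$ entries or blocks, then $\|\operatorname{tril}X\|$ and $\|\operatorname{up}X\|$ are at most $\Lambda_n\|X\|$.*

*Proof.* Split the indices into two halves. Each triangular part consists of one off-diagonal submatrix of $X$ and a direct sum of two smaller triangular parts. The claim follows by induction, since $\Lambda_{\lceil n/2\rceil}=\Lambda_n-1$. ☑

The next lemma is a quantitative form of the remark on H-matrices in [1].

**Lemma 2.2.** *Let $A$ have nonzero diagonal entries. Suppose that, for some positive vector $v$ and some $\gamma<1$,*
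$$\sum_{l\ne i}|a_{i,l}|v_l\le\gamma|a_{i,i}|v_i\quad\text{for all } i.$$
*Then every $A_t$ has the same properties, and $\rho_t\le\gamma$.*

*Proof.* If row $i$ cancels $a_{i,j}\neq0$ with multiplier $s$, then
$$\gamma|a^1_{i,i}|v_i-\sum_{l\ne i}|a^1_{i,l}|v_l\ \ge\ |a_{i,j}|v_j-|s|\sum_{l\ne j}|a_{j,l}|v_l\ \ge\ (1-\gamma)|a_{i,j}|v_j>0 .$$
Hence both properties pass to $A_1$, and by induction to $A_t$. For $|\lambda|>\gamma$, the matrix $(\lambda M_t-N_t)\operatorname{diag}(v)$ is strictly diagonally dominant, so it is nonsingular. ☑

The termination result [1, Theorem 3.1] needs dominance only to keep the diagonal nonzero.

**Lemma 2.3.** *If no $A_t$ has a zero diagonal entry, then $A_t$ is lower triangular for all large $t$.*

*Proof.* Suppose the rows below row $i$ have zero upper parts. Then each step that changes row $i$ decreases the integer $\sum 2^l$, summed over the $l>i$ with $a^t_{i,l}\ne0$. Use descending induction on $i$. ☑

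## 3. The $IpS_{max}(A,k)$ preconditioner near the identity

### 3.1. An unlimited number of steps

We follow the recursion for about $n^{1.1}$ steps and show that by then Lemma 2.2 applies. Contributions of the upper triangle are controlled by a weighted norm. Contributions of the lower triangle are controlled by cancellation over groups of consecutive steps, in the spirit of the Rademacher-Menshov maximal inequality.

Let $n\ge3$ and $A=I-L-U$, with $L$ strictly lower and $U$ strictly upper triangular. Assume that
$$\|L+U\|\le\epsilon:=\tfrac1{100}\sqrt{(\ln n)/n}. \tag{1}$$
Set
$$\omega=n^{0.01},\qquad w_j=\omega^{-j/n},\qquad W=\operatorname{diag}(w_j),\qquad \tau=\lceil n^{1.1}\rceil,\qquad \zeta=n^{-0.9}.$$
The rows and columns of $L$ and $U$ have norm at most $\epsilon$, and $\sum_{d\ge1}\omega^{-2d/n}\le50n/\ln n$. By the Cauchy-Schwarz inequality,
$$\sum_l|U_{i,l}|\frac{w_l}{w_i}\le\frac1{10},\qquad \sum_l|L_{i,l}|\frac{w_i}{w_l}\le\frac1{10}. \tag{2}$$
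For row vectors define the monotone norm $\|r\|_*=\max\{\|rW\|_1,\ \|rW\|/(10\epsilon)\}$. It satisfies
$$\|r\|_*\le10\sqrt n\,\|r\|,\qquad \|r\|\le10\epsilon\omega\|r\|_*,\qquad \|r\|_1\le\omega\|r\|_* . \tag{3}$$

**Lemma 3.1.** *There is an absolute $n_0$ such that, if $n\ge n_0$ and (1) holds, the matrices $A_0,\dots,A_\tau$ are defined and the following hold for every $i$.*

*(a) Row $i$ of $M_t-M_0$ has norm at most $\zeta$ for $t\le\tau$.*

*(b) There is a row vector $Z_i$ with $\|Z_i\|_*\le w_i/4$ and $|(N_t)_{i,*}|\le Z_i$ for all $t\le\tau$.*

*(c) $\|(N_\tau)_{i,*}\|_1\le15n^{-0.08}$.*

*Proof.* The evolution of a row depends only on itself and the rows below it, so we use descending induction. Row $n$ never changes. Fix $i<n$ and assume the lemma for all rows $j>i$. Their diagonal entries are at least $1-\zeta$, so row $i$ is defined up to time $\tau$.

Let $r^t=-(N_t)_{i,*}$. Let $j_t$ and $s_t$ be the selected column and the multiplier of row $i$, with $j_t=i+1$ and $s_t=0$ if $r^t=0$. Fix $t_0<\tau$ and consider only the steps $t_0\le t<\tau$. For $l>i$ put
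$$\Phi_l(u)=|r^u_l|+\sum_{t<u,\ j_t=l}|r^t_l|,\qquad z_l=\max_{t_0\le u\le\tau}\Phi_l(u),\qquad y_l=\sum_{t:\ j_t=l}|s_t|,$$
and put $z_l=y_l=0$ for $l\le i$. Then $y\le z/(1-\zeta)$. We claim that
$$\|z\|_*\le\tfrac32\|r^{t_0}\|_* . \tag{4}$$

A step with $j_t=l$ does not change $\Phi_l$. In any other step,
$$r_l^{t+1}-r_l^t=s_t\,(-L-N_t+M_t-M_0)_{j_t,l}.$$
Over a run of such steps, $\Phi_l$ increases by at most the modulus of the total change of $r_l$.

Cut the steps into $\nu\le2n^{0.6}$ consecutive groups $J$, each with at most $b=\lceil\sqrt n\rceil$ steps. Let $y^J$ be the contribution of $J$ to $y$, and put
$$p^J=\sum_{t\in J}s_tL_{j_t,*},\qquad q^J=y^J|L| .$$
To bound $\Phi_l(u)$, treat as one run each group that is completed before $u$ and never selects $l$. Treat all remaining steps singly. At most one group is incomplete, so
$$z\le|r^{t_0}|+\sum_{j>i}y_jZ_j+g^{(1)}+g^{(2)}+g^{(3)}+g^{(4)}, \tag{5}$$
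where
$$g^{(1)}=\sum_J|p^J|,\qquad g^{(2)}_l=\sum_{J\text{ selects }l}q^J_l,\qquad g^{(3)}_l=\max_Jq^J_l,\qquad g^{(4)}=\sum_t|s_t|\,|(M_t-M_0)_{j_t,*}| .$$

The vectors $y^J$ are nonnegative and add up to $y$. Hence $\sum_J\|y^J\|^2\le\|y\|^2$ and $\sum_J\|y^J\|\le\sqrt\nu\,\|y\|$. We now estimate the four terms.

- By Lemma 2.1, $\|p^J\|\le\Lambda_n\epsilon\|y^J\|$. So $\|g^{(1)}\|\le\Lambda_n\epsilon\sqrt\nu\,\|y\|$.
- We have $q^J_l\le\epsilon\|y^J\|$ and $\sum_Jq^J_l\le\epsilon\|y\|$, and each group selects at most $b$ columns. So $\|g^{(2)}\|^2\le\|g^{(2)}\|_\infty\|g^{(2)}\|_1\le\epsilon^2b\sqrt\nu\,\|y\|^2$.
- We have $\|q^J\|\le\epsilon\|y^J\|_1\le\epsilon\sqrt b\,\|y^J\|$. So $\|g^{(3)}\|^2\le\sum_J\|q^J\|^2\le\epsilon^2b\|y\|^2$.
- By (a) for the rows $j>i$, $\|g^{(4)}\|\le\zeta\sqrt n\,\|y\|$.

Their sum $g$ therefore has $\|g\|=O(n^{-0.1}\sqrt{\ln n})\|y\|$. By (3), $\|g\|_*=O(n^{-0.09}\ln n)\|y\|_*$, with an absolute implied constant. Moreover,
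$$\Big\|\sum_jy_jZ_j\Big\|_*\le\tfrac14\sum_jy_jw_j\le\tfrac14\|y\|_* .$$
For large $n$, (5) gives $\|z\|_*\le\|r^{t_0}\|_*+\frac13\|z\|_*$, which is (4).

Take $t_0=0$ and $Z_i=z$. By (1) and (2), $\|r^0\|_*\le w_i/10$, so (4) proves (b).

Next, row $i$ of $A_t-A$ equals $xA$ for a row vector $x$ supported on the indices larger than $i$. Its components at those indices form $r^t-r^0$. Hence $(1-\epsilon)\|x\|\le\|r^t-r^0\|\le2\|Z_i\|$, and $\|x\|\le10\epsilon\omega$ by (3). Its other components agree with those of $x(A-I)$, so they have norm at most $10\epsilon^2\omega\le\zeta$. This proves (a).

Finally we use the selection rule. Since $|r^t_{j_t}|=\|r^t\|_\infty$,
$$\sum_{t<\tau}\|r^t\|_\infty\le\|Z_i\|_1\le\omega .$$
Some $t_0<\tau$ thus has $\|r^{t_0}\|\le\sqrt n\,\omega/\tau$. Applying (3) and (4) with this $t_0$ gives $\|r^\tau\|_1\le15n\omega^2/\tau$, which proves (c). ☑

**Theorem 3.2.** *There is an absolute $c>0$ with the following property. Let $A$ have order $n\ge2$ and satisfy $\|A-I\|\le c\sqrt{(\ln n)/n}$. Then, in the point version, every $A_t$ has nonzero diagonal entries, $\rho_t\le1/3$ for all $t$, and $A_t$ is lower triangular for all large $t$. Symmetry is not required.*

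*Proof.* Let $D$ be the diagonal of $A$. Replacing $A$ by $D^{-1}A$ replaces $A_t$ by $D^{-1}A_t$ and preserves $\rho_t$. For small $c$ it multiplies $\|A-I\|$ by at most $3$. So we may assume a unit diagonal and (1). If $c$ is small enough, Lemma 2.2 with $v=\mathbf 1$ and $\gamma=1/3$ covers all $n<n_0$. We may therefore take $n$ as large as needed.

Let $t\le\tau$. By Lemmas 2.1 and 3.1(a), $\|M_t-I\|\le\Lambda_n\epsilon+\sqrt n\,\zeta$. Hence $X=M_t^{-1}-I$ has norm $O(n^{-0.4})$. If $r$ is row $i$ of $N_t$, then (3) and Lemma 3.1(b) give
$$\|rM_t^{-1}\|_*\le(1+100\sqrt n\,\epsilon\omega\|X\|)\,\|r\|_*\le w_i/3 .$$
Thus $|N_tM_t^{-1}|\,w\le w/3$, and $\rho_t\le1/3$.

At time $\tau$ take $v_l=1/w_l$. By (2) and Lemma 3.1(a),(c),
$$\sum_{l\ne i}|a^\tau_{i,l}|\frac{v_l}{v_i}\le\frac1{10}+\sqrt n\,\zeta+15\omega n^{-0.08}\le\frac{|a^\tau_{i,i}|}3 .$$
Lemma 2.2 covers all later steps. Termination follows from Lemma 2.3. ☑

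For large $n$ the theorem includes matrices that are not H-matrices. Take identity diagonal blocks and off-diagonal blocks $\eta H$ and $\eta H^T$, where $H$ is a Hadamard matrix of order $n/2$ scaled to be orthogonal. This matrix is at distance $\eta$ from $I$, and it is an H-matrix only when $\eta<\sqrt{2/n}$.

### 3.2. A fixed number of steps: point and block versions

In this subsection $A$ has $n\times n$ blocks with square diagonal blocks, possibly of size one. The selection rule plays no role.

**Lemma 3.3.** *If $\|A-I\|\le\epsilon$ and $\epsilon\sqrt k\le1/24$, then for $t\le k$ the diagonal blocks of $A_t$ are nonsingular and $\|E_t\|\le8\epsilon\sqrt k$.*

*Proof.* For a finite sequence of vectors $h^t$, put $\operatorname{var}(h)=\|h^0\|+\sum_t\|h^{t+1}-h^t\|$. Write $h^t$ as the sum of its increments and apply Minkowski's inequality. For any matrices $X_i^t$ this gives
$$\sum_i\Big(\sum_t\|X_i^tx\|\Big)^2\le\Gamma^2\|x\|^2\ \ \forall x\quad\Longrightarrow\quad\sum_i\Big(\sum_t\|X_i^th^t\|\Big)^2\le\Gamma^2\operatorname{var}(h)^2. \tag{6}$$

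We prove by induction on $u\le k$ that $A_0,\dots,A_u$ are defined and
$$\sum_i\Big(\sum_{t<u}\|(S_t)_{i,l}\,x\|\Big)^2\le36\epsilon^2\|x\|^2\quad\text{for all } l \text{ and } x. \tag{7}$$
This is trivial for $u=0$. Assume it for $u$, and put $\beta=6\epsilon\sqrt k\le1/4$. Each block row has selected at most $k$ columns. By the Cauchy-Schwarz inequality and (6), any block vectors $v^0,\dots,v^u$ satisfy
$$\sum_i\Big(\sum_{t<u}\|(S_tv^t)_i\|\Big)^2\le\beta^2\sum_j\operatorname{var}(v_j)^2 . \tag{8}$$

Fix $l$ and $x$. Take $v_i^t=A^t_{i,l}x$ for $i\ne l$ and $v^t_l=0$, and put
$$z_i=\|v_i^0\|+\sum_{t<u}\|(S_tv^t)_i\| .$$
For $i\ne l$, step $t$ resets $v_i$ to zero if row $i$ selects $l$, and adds $(S_tv^t)_i$ otherwise. Consequently
$$\|v_i^u\|+\sum_{t<u:\ i\text{ selects }l}\|v_i^t\|\le z_i,\qquad \operatorname{var}(v_i)\le2z_i . \tag{9}$$
Now (8) gives $\|z\|\le\epsilon\|x\|+2\beta\|z\|$, so $\|z\|\le2\epsilon\|x\|$. It also gives
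$$\sum_{t<u}\|(A_{l,l}^{t+1}-A^t_{l,l})x\|=z_l\le2\beta\|z\|\le\epsilon\|x\| . \tag{10}$$
Hence $\|A^t_{l,l}-I\|\le2\epsilon$ and $\|(A^t_{l,l})^{-1}\|\le2$ for $t\le u$. In particular, step $u$ is defined.

Let $h^t=(A^t_{l,l})^{-1}x$. Then $h^{t+1}-h^t=-(A^{t+1}_{l,l})^{-1}(A^{t+1}_{l,l}-A^t_{l,l})h^t$. By (6) and (10), $\operatorname{var}(h)\le2\|x\|+2\epsilon\operatorname{var}(h)$, so $\operatorname{var}(h)\le3\|x\|$.

For $t\le u$ let $X_i^t=A^t_{i,l}$ if row $i$ selects $l$ at step $t$, and $X_i^t=0$ otherwise. By (9), the hypothesis of (6) holds with $\Gamma=2\epsilon$. Since $(S_t)_{i,l}\,x=-X_i^th^t$, we obtain (7) for $u+1$.

Finally apply (8), with $u=k$, to $v^t=(I+E_t)x$. Its increments are $S_tv^t$. So $V=(\sum_j\operatorname{var}(v_j)^2)^{1/2}$ satisfies $V\le\|x\|+\beta V$, and $\|E_tx\|\le\beta V\le\frac43\beta\|x\|$. ☑

**Theorem 3.4.** *Let $A$ be symmetric with $\|A-I\|\le\epsilon$ and $\epsilon^2(k+\sqrt k\,\Lambda_n)\le10^{-4}$. Then $A$ tolerates $k$ steps, in the point version and in the block version with $n\times n$ blocks.*

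*Proof.* We perturb the classical quadratic form argument for SPD matrices. Let $t\le k$, $G=A_t-A=E_tA$ and $F=M_t-M_0=\operatorname{tril}(E_t(A-I))$. By Lemmas 3.3 and 2.1,
$$\|G\|\le8.1\,\epsilon\sqrt k\le0.081,\qquad \|F\|\le8\epsilon^2\sqrt k\,\Lambda_n\le0.001 .$$
If $D$ is the block diagonal of $A$, then $M_t+N_t=D+(M_0-M_0^T)+2F-G$.

For a complex unit vector $x$, put $\alpha=x^*A_tx$ and $\beta=x^*(M_t+N_t)x$. Both have real part at least $0.9$. Moreover,
$$|\operatorname{Im}\alpha\,\operatorname{Im}\beta|\le\|G\|\,(2\Lambda_n\epsilon+0.083)<0.01 .$$
Therefore $|x^*M_tx|^2-|x^*N_tx|^2=\operatorname{Re}(\bar\alpha\beta)>0$. Taking $x$ with $N_tx=\lambda M_tx$ gives $|\lambda|<1$. ☑

## 4. Examples of divergence

Both constructions start from a matrix $A-I$ whose norm is small because entries of opposite signs balance each other. The entries of one sign are larger, so the recursion removes them first and the balance is lost.

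### 4.1. Layered matrices

Here the loss of balance gives a constant amplification between consecutive layers of unknowns. A very weak link joins the last layer to the first. Its effect resembles the sensitivity of triangular Toeplitz matrices to small perturbations [9].

**Theorem 4.1.** *For every $R>1$ there are $C$ and $k_0$ such that, for each $k\ge k_0$, some symmetric matrix $A$ with unit diagonal and order at most $Ck\ln k$ satisfies*
$$\|A-I\|\le \frac{C}{\sqrt k},\qquad \rho_0\le\frac{C\ln k}{\sqrt k},\qquad \rho_k>R .$$

*Proof.* We may assume $R=e^q-1$ with $q$ a positive integer. Implied constants depend only on $q$, and $k$ is large. Set
$$\delta=\frac1{100},\qquad \sigma=\frac{3q}k,\qquad p=\frac{\delta e^{-6q}}{2(1+42q)},\qquad m=\Big\lceil\frac{2k}p\Big\rceil .$$
Let $h$ be the least multiple of $q$ with $h\ge2\ln k$. Arrange $n=(h+1)m$ indices in consecutive layers $0,\dots,h$ of size $m$.

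*The matrix.* Join each pair of indices in consecutive layers independently with probability $p$. Let $G$ be the adjacency matrix and $G_a$ its block $(a,a+1)$. With probability tending to one:

1. Each vertex outside the last layer has at least $k$ neighbors in the next layer.
2. Any two distinct vertices have at most $7pk$ common neighbors.
3. $\|G_a-p\mathbf 1\mathbf 1^T\|\le C_0\sqrt m$ for all $a$.

The counts in 1 and 2 are binomial, with means at least $2k$ and at most $4pk+2$ respectively. Chernoff's inequality and a union bound give these two properties. Property 3 follows from [12, Theorem 4.4.5]: an $m\times m$ matrix with independent centered entries bounded by $1$ has norm at most $C_0\sqrt m$, with $C_0$ absolute, except with probability at most $2e^{-m}$. Fix a graph with all three properties.

Let $K$ be the symmetric block tridiagonal matrix with zero diagonal blocks and blocks $\sigma(G_a-p\mathbf 1\mathbf 1^T)$ in position $(a,a+1)$. Let $v$ and $u$ be the indicator vectors of the first and last layers. Define
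$$A=I-K-k^{-2}(uv^T+vu^T).$$
Property 3 gives $\|A-I\|=O(k^{-1/2})$. Lemma 2.1 then gives the bound on $\rho_0$.

*The first $k$ steps.* The rows of the last layer never change. We claim that, in each of the first $k$ steps, every other row selects a new neighbor in the next layer, with multiplier in $[(1-\delta)\sigma,(1+\delta)\sigma]$.

Let $G^t_{i,l}=0$ if row $i$ has selected $l$ before step $t$, and $G^t_{i,l}=G_{i,l}$ otherwise. Put
$$f_t=\max_{i\ne l}|a^t_{i,l}+\sigma G^t_{i,l}|,$$
so that $f_0\le p\sigma$. Assume the claim for the steps before $t$, where $t\le k$.

When row $i$ selects $l$, the expression inside the modulus becomes zero. When it selects $j\ne l$ at step $t'$, the expression changes by at most $2\sigma(\sigma G_{j,l}+f_{t'})$. The selected indices $j$ are distinct neighbors of $i$, so property 2 yields
$$f_t\le p\sigma+14pk\sigma^2+2\sigma\sum_{t'<t}f_{t'} .$$
The same inequality holds at all earlier times. Hence
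$$f_t\le p\sigma(1+42q)(1+2\sigma)^t\le\delta\sigma/2 .$$
All off-diagonal entries have therefore stayed below $2\sigma$ in modulus, and $|a^t_{i,i}-1|\le4k\sigma^2=O(1/k)$.

If $t<k$, property 1 leaves an unselected neighbor in the next layer. The entries at such neighbors are within $\delta\sigma/2$ of $-\sigma$. All other upper entries have modulus at most $\delta\sigma/2$. This proves the claim for step $t$.

*An approximation of the splitting.* Write $E=E_k$ and $\mathcal P=I+E$. By the claim, $E$ is nonnegative and strictly block upper triangular. The entries of $A_k-A$ are $O(1/k)$ and $E=(A_k-A)A^{-1}$. So each row of $E$ has norm $O(\sqrt n/k)$, and its Frobenius norm is $O(\ln k)$.

Let $\theta=(1-\delta)/(3(1+\delta))$. Denote by $\widetilde X$ the matrix obtained by multiplying block $(a,b)$ of $X$ by $\theta^{b-a}$. This is a diagonal similarity, and $0\le\widetilde E\le E$. In the maximum row sum norm,
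$$\|\widetilde S_t\|_\infty\le(1-\delta)q/k,\qquad \|\widetilde E\|_\infty\le e^{(1-\delta)q}-1<R .$$
For $j\ge1$, the rows of $\widetilde E^{\,j}$ have norm at most $\|\widetilde E\|_\infty^{j-1}O(\sqrt n/k)$. Summing the Neumann series for $H_0=I-E/R$ gives
$$\|\widetilde H_0^{-1}\|=O(\ln k).$$

Put $Y=\mathcal P(K+k^{-2}vu^T)$ and $Y'=k^{-2}\operatorname{up}(\mathcal Puv^T)$. Since $K$ is block tridiagonal, $\|\widetilde Y\|=O(k^{-1/2}\ln k)$. The matrix $Y'$ is supported in block $(0,0)$, and its Frobenius norm is $O(k^{-1}\ln k)$. Splitting $A_k=I+E-Y-k^{-2}\mathcal Puv^T$ gives
$$M_k+N_k/R=H-k^{-2}\mathcal Puv^T,\qquad H=H_0+F, \tag{11}$$
where
$$F=-\operatorname{tril}Y+R^{-1}\operatorname{up}Y+(1+R^{-1})Y'.$$

By Lemma 2.1, $\|\widetilde F\|=O(k^{-1/2}\ln^2k)$. Hence $H_0+sF$ is nonsingular for $0\le s\le1$. As $\det H_0=1$, we get $\det H>0$. Also $\|\widetilde H^{-1}-\widetilde H_0^{-1}\|=O(k^{-1/2}\ln^4k)$. Undoing the similarity,
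$$|v^T(H^{-1}-H_0^{-1})\mathcal Pu|\le m\,\theta^{-h}\,O(k^{-1/2}\ln^5k). \tag{12}$$

*The amplification.* Since $H_0=(e^qI-\mathcal P)/R$ and $\rho(\mathcal P)=1$,
$$H_0^{-1}\mathcal P=R\sum_{j\ge1}e^{-qj}\mathcal P^j\ \ge\ e^{-h}\mathcal P^{h/q}.$$
The matrix $\mathcal P^{h/q}$ is a product of $kh/q$ factors $I+S_t$. Any product of $h$ of the matrices $S_t$ maps $u$ to a vector that is at least $((1-\delta)\sigma)^hv$. Using $h!\le e\sqrt h\,(h/e)^h$, we obtain
$$v^TH_0^{-1}\mathcal Pu\ \ge\ me^{-h}\binom{kh/q}{h}\big((1-\delta)\sigma\big)^h\ \ge\ \frac{m}{e\sqrt h}\Big(2.97\big(1-\tfrac qk\big)\Big)^h\ \ge\ \frac{m\,2.97^h}{3\sqrt h}.$$

Now $(2.97\,\theta)^{-h}\le e^{0.04h}=O(k^{0.08})$, so the error (12) is at most half of this lower bound. Since $2.97^h\ge k^2$, it follows that
$$k^{-2}v^TH^{-1}\mathcal Pu\ge \frac{m}{6\sqrt h}>1 .$$
By (11),
$$\det(M_k+N_k/R)=\det H\cdot\big(1-k^{-2}v^TH^{-1}\mathcal Pu\big)<0<\det M_k .$$
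Thus $M_k+sN_k$ is singular for some $0<s<1/R$. The iteration matrix has the eigenvalue $-1/s<-R$. ☑

### 4.2. Two-cyclic matrices

When $k$ is small compared with $\ln^2n$, another construction is needed. Consider
$$A=\begin{pmatrix}I&-B\\-B^T&I\end{pmatrix},\qquad \|A-I\|=\|B\|,\qquad \rho_0=\|B\|^2 .$$
The bottom rows never change. Suppose the first $t$ steps select only entries of $B$, and let $S$ be the part of $B$ that they select. Then
$$A_t=\begin{pmatrix}I-SB^T&-(B-S)\\-B^T&I\end{pmatrix}. \tag{13}$$
Put $M'=I-\operatorname{tril}(SB^T)$ and $\Sigma=I-BB^T$. If $\Sigma x=\lambda M'x$, then $y=\binom{x}{B^Tx}$ satisfies $A_ty=\lambda M_ty$. So $1-\lambda$ is an eigenvalue of $M_t^{-1}N_t$, and
$$\rho_t\ge\rho(M'^{-1}\Sigma)-1 . \tag{14}$$

For a small instance, take $t=1$ and
$$B=\begin{pmatrix}0.99&0.08\\-0.09&0.99\end{pmatrix},\qquad \Sigma=10^{-4}\begin{pmatrix}135&99\\99&118\end{pmatrix},\qquad M'=10^{-4}\begin{pmatrix}199&0\\-792&199\end{pmatrix}.$$
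Here $\Sigma$ is positive definite, so $A$ is a $4\times4$ SPD matrix. However, $\rho(M'^{-1}\Sigma)\approx3.20$, so $\rho_1>2$.

To approach the identity we use a discrete Hilbert transform, the standard example for Lemma 2.1 [5, 7].

**Theorem 4.2.** *Let $k=2^j-1$ with $j\ge1$. Let the integer $\ell$ and the number $\epsilon>0$ satisfy $\epsilon\sqrt k\le1/3$ and $\epsilon^2\sqrt k\ln\ell\ge54$. Then some symmetric matrix of order $(2\ell+1)(2k+1)$ satisfies*
$$\|A-I\|\le1.2\epsilon,\qquad \rho_0\le2\epsilon^2,\qquad \rho_k>2^{\sqrt\ell/2}.$$

*Proof.* Let $Q$ be the $\ell\times\ell$ Toeplitz matrix with
$$Q_{i,i+d}=\gamma_d=\frac{\sin(\pi/4)}{\ell\sin(\pi(d+1/4)/\ell)} .$$
The identity
$$(-1)^d\gamma_d=\frac1\ell\sum_{r=0}^{\ell-1}\exp\Big(\frac{2\pi\mathrm i}{\ell}\big(r-\tfrac{\ell-1}2\big)\big(d+\tfrac14\big)\Big)$$
expresses $Q$ as a product of Fourier matrices and diagonal unitary matrices, so $Q$ is orthogonal. From $\sin x\le x$ we get $\gamma_0>0.9$ and $\gamma_d\ge1/(6d)$ for $1\le d<\ell$. By orthogonality, $|\gamma_d|<0.44$ for $d\ne0$.

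Put $m=2k+1$ and $\xi=(k+1)/2$. Index an $m\times m$ matrix $P$ by the nonzero vectors of $\mathbb F_2^{j+1}$. Let $P_{x,y}=1$ if $x\cdot y=0$, and $P_{x,y}=0$ otherwise. Then $P$ is symmetric, $P\mathbf 1=k\mathbf 1$ and $PP^T=\xi I+(\xi-1)\mathbf 1\mathbf 1^T$. With $a=(k-\sqrt\xi)/m\in[0,\frac12)$, define
$$V=(P-a\mathbf 1\mathbf 1^T)/\sqrt\xi,\qquad V_+=(1-a)P/\sqrt\xi .$$
The matrix $V$ is orthogonal, $V\mathbf 1=\mathbf 1$, and $V_+$ is its positive part. Moreover,
$$V_+V^T=\frac{1-a}{\xi}\Big(\xi I+\frac{k\sqrt\xi-\xi}{m}\mathbf 1\mathbf 1^T\Big)\ge0,$$
and its row sums equal $(1-a)k/\sqrt\xi\ge\sqrt k/2$.

Take
$$B=\big[\ \epsilon\,Q\otimes V\quad \epsilon^2(e_1-e_\ell)\otimes I_m\ \big].$$
Then $BB^T=(\epsilon^2I+\epsilon^4(e_1-e_\ell)(e_1-e_\ell)^T)\otimes I_m$. This gives the bounds on $\|A-I\|$ and $\rho_0$. It also shows that $\Sigma\ge0$ and that block $(1,\ell)$ of $\Sigma$ is $\epsilon^4I_m$.

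The $k$ entries of largest modulus in each row of $B$ are those of $[\,\epsilon\gamma_0I\otimes V_+\ \ 0\,]$. They exceed $0.45\epsilon/\sqrt k>\epsilon^2$. As long as only these entries have been selected, the entries of $SB^T$ in (13) have modulus at most $\epsilon^2$, by the Cauchy-Schwarz inequality. Hence the first $k$ steps select exactly these entries, and at time $k$
$$SB^T=\epsilon^2\gamma_0\,Q^T\otimes V_+V^T .$$

The lower triangular part of this matrix is nonnegative, with diagonal entries below $1$. So $M'^{-1}\ge0$. Let $\mu=0.45\epsilon^2\sqrt k\ge24/\ln\ell$. By forward substitution, the row sums of block $(r+1,1)$ of $M'^{-1}$ are at least $x_r$, where
$$x_0=1,\qquad x_r=\mu\sum_{d=1}^r\gamma_dx_{r-d}.$$
For $b=\lfloor\sqrt\ell\rfloor$ we have $\mu\sum_{d=1}^b\gamma_d\ge(\mu\ln\ell)/12\ge2$. Induction gives $x_r\ge\frac{\mu}{6b}2^{\lceil r/b\rceil-1}$ for $1\le r<\ell$.

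The matrix $M'^{-1}\Sigma$ is nonnegative, and its last diagonal block has row sums at least $\epsilon^4x_{\ell-1}$. The hypotheses imply $\epsilon\ge1/\ln\ell$ and $\ln\ell\ge486$. Therefore
$$\rho(M'^{-1}\Sigma)\ge\epsilon^4x_{\ell-1}\ge\frac{2^{\sqrt\ell}}{\sqrt\ell\,\ln^5\ell}>1+2^{\sqrt\ell/2},$$
and (14) completes the proof. ☑

### 4.3. The threshold

Theorems 3.2, 3.4, 4.1 and 4.2 combine into the main result.

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, for $n\ge2$, $1\le k\le\infty$ and $\bar k=\min\{k,\ n/\ln n\}$,*
$$\frac{c}{\big(\bar k+\sqrt{\bar k}\,\ln n\big)^{1/2}}\ \le\ \varepsilon(n,k)\ \le\ \frac{C}{\big(\bar k+\sqrt{\bar k}\,\ln n\big)^{1/2}} .$$
*In particular, $\varepsilon(n,\infty)$ has order $\sqrt{(\ln n)/n}$. For $k\le n/\ln n$, the same bounds hold for the block version with $n\times n$ blocks of any common size.*

*Proof.* The lower bound follows from Theorem 3.4 if $k\le n/\ln n$, and from Theorem 3.2 otherwise.

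For the upper bound we may take $n$ large, since $\varepsilon(n,k)\le1$. A direct sum with an identity matrix changes neither $\|A-I\|$ nor $\rho_t$. So it suffices to give examples of order at most $n$.

*Case 1:* $\bar k\ge10^{-6}\ln^2n$. The claimed bound has order $\bar k^{-1/2}$. Apply Theorem 4.1 with $R=2$ and $\lfloor c'\bar k\rfloor$ steps. If the absolute constant $c'\le1$ is small enough, the order of the matrix is at most $n$.

*Case 2:* $\bar k<10^{-6}\ln^2n$. Now $\bar k=k$, and the claimed bound has order $(\sqrt k\ln n)^{-1/2}$. Choose $k'=2^j-1$ in $[k/2,k]$, and put $\ell=\lceil\sqrt n\rceil$ and $\epsilon^2=54/(\sqrt{k'}\ln\ell)$. Then $\epsilon^2k'\le0.108<1/9$ and $(2\ell+1)(2k'+1)\le n$. So Theorem 4.2 applies with $k'$ steps.

For blocks of size $b$, the block recursion on $A\otimes I_b$ produces $A_t\otimes I_b$. The same examples therefore give the upper bound for the block version. ☑

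## 5. Concluding remarks

Positive definiteness cannot replace the hypotheses of [1], even for condition numbers tending to one. For an unlimited number of steps, the largest bound on $\kappa(A)-1$ that guarantees convergence has order $\sqrt{(\ln n)/n}$. Below a small multiple of this value the recursion also terminates. At a large multiple of it, Theorem 4.1 turns a spectral radius of size $o(1)$ into one larger than any prescribed $R$, with the multiple depending on $R$.

Two questions are not settled here. The examples destroy convergence without producing a zero diagonal entry in the steps considered, so termination alone may hold in a wider range. For the block version, the threshold has been determined only for $k\le n/\ln n$.
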